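# Maximum likelihood for directed hypergraphs: localization, parity, and the degree needed for exact recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wang and Ren (2026) recover the tail and head communities of a directed hypergraph on $n$ nodes by clustering the slices of a norm-constrained maximum likelihood estimator. For fixed embedding dimension and separation, their guarantee needs degrees of order $n\log n$, while their lower bound needs only $\log n$. We show that the logarithm can be removed from the guarantee and that, in general, the factor $n$ cannot.

Let $p$ and $q$ be the maximal tail and head sizes, with $m=p+q\ge3$. Suppose that $p$ or $q$ is odd, the embedding dimension is at least eight, and the norm bound is a sufficiently large constant. We construct a fixed three-community model of rank two, with degrees of order $n$, in which the procedure fails with probability tending to one, for every maximizer and every threshold. The degrees alone identify these communities. If $p$ and $q$ are both even, no such example exists: for a bounded number of balanced, cohesive communities with fixed dimension and separation, degrees of order $n^{m/(m+1)}$ suffice.

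## 1 Introduction

Embedding models describe a network by attaching a vector to each node and letting these vectors determine the probabilities of interactions. They accommodate direction and group interactions, and they suggest a simple route to community detection: maximize the likelihood, then group the nodes whose fitted behavior is similar. Exact recovery by this route calls for an accurate fit at every node.

Much of the available theory controls an average error. Examples are the bounds of Wang and Li (2020) for binary tensors and of Zhen and Wang (2023) for undirected hypergraphs. Uniform guarantees for constrained maximum likelihood are known for generalized factor models (Chen and Li, 2022) and latent space networks (Li et al., 2023). These concern matrices, and they assume that every fitted dimension carries signal. In practice the dimension is unknown, and some of the fitted dimensions may be spare. Taing and Levin (2026) study this situation for spectral embeddings.

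For directed hypergraphs, Zhu, Wang and Ren (2026), abbreviated ZWR below, obtain exact recovery with no assumption against spare dimensions. Their Theorem 3 applies to every maximum likelihood estimator, and it supplies the partitions from which their refitted estimator is computed. When the dimension and the separation are fixed, it requires expected degrees of order $n\log n$. Their Theorem 5 shows that degrees of order $\log n$ are necessary for any method. The latter is also the order of the recovery threshold in hypergraph block models (Zhang and Tan, 2023).

A factor $n$ is what one loses by bounding the squared error at one node by the total squared error. One might therefore expect a finer analysis to close the gap. Spectral intuition points the same way, since the eigenvectors of an Erdős–Rényi graph are delocalized once the degree exceeds a constant multiple of $\log n$ (He, Knowles and Marcozzi, 2019). We show that this expectation is wrong for the likelihood.

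This article makes three contributions. First, we remove the logarithm from Theorem 3 of ZWR. Second, and mainly, we show that the remaining factor $n$ is necessary for their procedure whenever the maximal tail size $p$ or the maximal head size $q$ is odd. In our examples, which have spare dimensions and a large constant norm bound, every global maximizer is wrong by a constant at order $n/D_n$ nodes. Here $D_n$ is the degree scale, which may diverge at any rate up to a small multiple of $n$. Third, we show that the exponent can be improved when $p$ and $q$ are both even, provided that the dimension, the separation and the numbers of communities are fixed. This covers the case $p=q=2$ of the citation analysis in ZWR.

**Table 1.** Order of the degree for exact recovery, in the worst case over balanced, cohesive models with fixed dimension, separation and numbers of communities.

| Statement | $p$ or $q$ odd | $p$ and $q$ even |
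|---|---|---|
| Necessary for any method (ZWR) | $\log n$ | $\log n$ |
| Sufficient for slice clustering (ZWR) | $n\log n$ | $n\log n$ |
| Sufficient for slice clustering (here) | $n$ | $n^{(p+q)/(p+q+1)}$ |
| Slice clustering can still fail (here) | $n$ | – |

Several tools in the proofs are known. The likelihood bound combines Warren's (1968) count of sign patterns, the random extraction argument of Dudley (1978), and offset symmetrization (Liang, Rakhlin and Sridharan, 2015). Our construction encodes edges by a quadratic polynomial. This is the familiar device by which low-rank logistic models represent graphs of bounded degree (Chanpuriya et al., 2020). That device shows what the model can express. The new step is to prove that a fit which is badly wrong at a few nodes has higher likelihood than every fit which is accurate at all nodes.

## 2 Methodology

### 2.1 Tensor representation and embedding modeling

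We use the model of ZWR. Fix $p,q\ge1$ and put $m=p+q$. A *tuple* $\omega$ is an ordered pair of disjoint nonempty subsets of $[n]$: a tail of size at most $p$ and a head of size at most $q$. It is *full* if the sizes are exactly $p$ and $q$. Let $\Omega$ be the set of tuples.

Node $i$ has a tail embedding $\beta_i$ and a head embedding $\zeta_i$ in $\mathbb R^r$. Write
$$\langle v_1,\dots,v_m\rangle=\sum_{k=1}^r\prod_{u=1}^m v_{uk},\qquad \theta_\omega=\langle\beta_{i_1},\dots,\beta_{i_p},\zeta_{j_1},\dots,\zeta_{j_q}\rangle ,$$
where the $i_u$ and $j_v$ are the tail and head nodes of $\omega$. Vacant positions are filled with the null embedding $r^{-1/2}\mathbf 1_r$. For a constant $c_0\ge1$, the parameter space $\Omega_\Theta$ consists of the tensors $\Theta=(\theta_\omega)$ generated by embeddings of Euclidean norm at most $c_0$. In particular $|\theta_\omega|\le c_0^m$.

Under the true tensor $\Theta^*\in\Omega_\Theta$, the edge indicators $a_\omega$ are independent Bernoulli variables with means
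$$\varrho^*_\omega=s_n\sigma(\theta^*_\omega),\qquad \sigma(x)=(1+e^{-x})^{-1},\qquad s_n\in(0,1].$$
Expected degrees are of order
$$D_n=s_nn^{m-1}.$$
A maximum likelihood estimator (MLE) $\widehat\Theta$ is any global maximizer of the likelihood over $\Omega_\Theta$. We write $\|\Theta\|_\Omega^2=\sum_{\omega\in\Omega}\theta_\omega^2$.

### 2.2 Slice clustering

A *role* $z$ is a node together with a side, tail or head, so there are $2n$ roles. The slice $\mathcal S_z$ is the set of tuples in which that node appears on that side. The *slice error* of $\Theta$ is
$$E_z(\Theta)=\Big\{|\mathcal S_z|^{-1}\sum_{\omega\in\mathcal S_z}(\theta_\omega-\theta^*_\omega)^2\Big\}^{1/2},$$
and $E_z$ stands for $E_z(\widehat\Theta)$.

Let $z,z'$ be the roles of nodes $i\ne i'$ on the same side, and let $\mathcal C_{zz'}$ consist of the tuples in $\mathcal S_z$ that avoid $i'$. The *slice distance* is
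$$d_\Theta(z,z')=\Big\{|\mathcal C_{zz'}|^{-1}\sum_{\omega\in\mathcal C_{zz'}}(\theta_\omega-\theta_{\omega^{i\to i'}})^2\Big\}^{1/2},$$
where $\omega^{i\to i'}$ has $i'$ in place of $i$. The procedure of ZWR, which we call *slice clustering*, links $z$ and $z'$ if $d_{\widehat\Theta}(z,z')\le\tau_n$. It returns the connected components on each side.

## 3 Statistical properties

Let there be $K_{\rm ta}\ge2$ tail communities and $K_{\rm he}\ge2$ head communities. The *center* of a community is the mean of its true embeddings. Its *profile* is the array of values $\langle\cdot\rangle$ obtained by placing its center in one position on its side and letting each other position range over the centers of the appropriate side. The separation $\Delta_n$ is the smallest root mean square difference between two profiles on the same side. The following are Conditions 1 and 3 of ZWR.

**Condition 1.** For a constant $C_0>0$, every tail community has at least $C_0n/K_{\rm ta}$ nodes and every head community has at least $C_0n/K_{\rm he}$ nodes.

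**Condition 2.** The largest distance $\varsigma_n$ between a true embedding and its center satisfies $\varsigma_n\le c_\varsigma\Delta_n$, where $c_\varsigma>0$ is sufficiently small in terms of $(p,q,c_0,C_0)$.

As in ZWR, put $c_d=\{C_0^{m-1}/(2pq\,p!\,q!)\}^{1/2}$. We call $\tau_n$ *admissible* if $c_d\Delta_n/4\le\tau_n<3c_d\Delta_n/4$.

**Theorem 1.** *There is a constant $C=C(p,q,c_0)$ such that, for large $n$ and with probability at least $1-5e^{-nr}$, every MLE satisfies*
$$\|\widehat\Theta-\Theta^*\|_\Omega^2\le \frac{Cnr}{s_n},\qquad \sum_zE_z^2\le\frac{Cnr}{D_n}.\tag{3.1}$$
*Suppose also that Conditions 1 and 2 hold, and that $(K_{\rm ta}\vee K_{\rm he})/n$ and $nr/(D_n\Delta_n^2)$ are below a sufficiently small constant. Then, on the same event, slice clustering with any admissible threshold recovers both partitions.*

Theorem 3 of ZWR has $nr\log n$ in place of $nr$. By (3.1), at most $O(n/D_n)$ roles can have an error of constant size when $r$ is fixed. We next construct a model in which this worst case occurs.

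Let $m\ge3$, and split $[n]$ into sets $V_1,V_2,V_3$ whose sizes differ by at most one. These are the communities on both sides. Given $L\ge1$ and $\delta\in(0,1]$, put $\gamma=(c_0^2-6)^{1/2}$ and let $\beta_i^*=\zeta_i^*=\mu_l$ for $i\in V_l$, where
$$\begin{aligned}\mu_1&=(\gamma,\,0,\,0,\dots,0),\\ \mu_2&=(-L\gamma^{1-m},\,\gamma,\,0,\dots,0),\\ \mu_3&=(-(L+\delta)\gamma^{1-m},\,\gamma,\,0,\dots,0).\end{aligned}\tag{3.2}$$
When $c_0$ is large in terms of $L$, this rank-two tensor lies in $\Omega_\Theta$. A full tuple with $j$ nodes outside $V_1$ then has
$$\begin{aligned}&\theta^*_\omega=\gamma^m\quad(j=0),&&\theta^*_\omega\in\{-L,-L-\delta\}\quad(j=1),\\ &|\theta^*_\omega|\le(L+1)^2\gamma^{-m}\le1\quad(1<j<m),\qquad&&|\theta^*_\omega-\gamma^m|\le1\quad(j=m).\end{aligned}\tag{3.3}$$
Conditions 1 and 2 hold with $C_0=1/2$ and $\varsigma_n=0$, and $3^{-(m-1)/2}\delta\le\Delta_n\le\delta$.

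**Theorem 2.** *Let $m\ge3$ with $p$ or $q$ odd, and fix $r\ge8$ and $M\ge1$. There are constants $L$ and $c_*$ such that, for every fixed $c_0\ge c_*$, there are $\kappa,C>0$ with the following property. Consider model (3.2) with any $\delta=\delta_n\in(0,1]$, and let $D_n\to\infty$ with $D_n\le\kappa n$. With probability tending to one, the following hold for every MLE.*

1. *The number of roles with $E_z>M$ lies between $\kappa n/D_n$ and $Cn/D_n$.*
2. *If also $D_n/n^{2/3}\to\infty$ and $\delta\le\kappa D_n/n$, there is no threshold at which slice clustering recovers both partitions.*

Part 1 shows that a vanishing fraction of the nodes carries a constant fraction of the total squared error, although the average error tends to zero. Part 2 covers thresholds chosen from the data, and even thresholds chosen with knowledge of the truth.

The proof compares two uses of the spare dimensions. A fit that is accurate at every role can improve on the true log-likelihood by only a constant per parameter, and this constant does not depend on $L$ or $c_0$. Alternatively, one can choose order $n/D_n$ nodes, divide them into $k$ groups, and let the spare coordinates of their neighbors record the group to which each neighbor is attached. This gains order $n\log k$, which is larger once the constant $k$ is large. Odd parity lets the recorded information cancel on the full tuples that avoid the chosen nodes.

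**Corollary 1.** *Let $m\ge3$ with $p$ or $q$ odd, fix $r\ge8$, and let $c_0$ be a sufficiently large constant. For every sufficiently small constant $\varepsilon>0$ there is a model (3.2), with $L$ and $\delta$ independent of $n$, for which the following holds at $s_n=\varepsilon n^{2-m}$. With probability tending to one, slice clustering fails for every MLE and every threshold, while cutting the sorted degrees on each side at their two largest gaps recovers both partitions.*

The embeddings in (3.2) lie close to the norm bound. For ordinary directed networks this feature is not needed, and localization occurs for a whole class of true matrices.

**Theorem 3.** *Let $p=q=1$, and fix $r\ge4$ and $\Gamma\ge1$. There are constants $L_0$ and $R$, depending only on $(r,\Gamma)$, with the following property. Fix $c_0$ and $L\ge L_0$. Suppose that the true embeddings vanish on three common coordinates, have squared norms at most $c_0^2-R^2$, and satisfy $-L-\Gamma\le\theta^*_\omega\le-L$ for all $\omega$. Then there are constants $\eta,\kappa,C>0$ such that, whenever $ns_n\to\infty$, with probability tending to one every MLE has between $\kappa/s_n$ and $C/s_n$ roles with $E_z>\eta$.*

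This includes the usual logistic model, $s_n=1$. Section A.5 deduces that slice clustering can then fail in a fixed two-community model.

When $p$ and $q$ are both even, each rank-one component is a tensor square. The cancellation behind Theorem 2 is then impossible, and the guarantee improves by a power of $n$.

**Theorem 4.** *Let $p$ and $q$ be even. Suppose that Conditions 1 and 2 hold, that $r$, $K_{\rm ta}$ and $K_{\rm he}$ are bounded, and that $\Delta_n$ is bounded away from zero. There is a constant $C$ such that, if $D_n\ge Cn^{m/(m+1)}$, then with probability tending to one slice clustering recovers both partitions, for every MLE and every admissible threshold.*

For fixed dimension, separation and numbers of communities, the power of $n$ in Theorem 3 of ZWR can therefore be lowered **if and only if $p$ and $q$ are both even**. For $p=q=2$, the sufficient degree falls from $n\log n$ to $n^{4/5}$.

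**Remark 1.** ZWR also allow a fixed sign on each of the $r$ components. If at least five signs are positive and at least three are negative, Theorem 2 holds for all $p,q$ with $m\ge3$. Place (3.2) and the coordinates $(l,+)$ of Lemma 3 on positive components. Place the coordinates $(l,-)$ on negative components, with tail value $+1$ in place of $-1$. The rest of the proof is unchanged. Theorem 4 thus depends on the absence of signs.

## 4 Discussion

The gap between the sufficient and necessary conditions of ZWR reflects a real property of maximum likelihood. With an odd side and spare dimensions, a global maximizer can misfit a few nodes even when each node takes part in order $n$ hyperedges.

The constants in our examples are large, so the results make no prediction at moderate $n$. They concern the unpenalized global maximizer and do not address the fusion algorithm of ZWR.

Two questions remain open. For even $p$ and $q$, we do not know whether degrees of order $\log n$ suffice. With an odd side and $D_n=o(n)$, we prove inconsistency at individual nodes for fixed separation, but we prove failure of the clustering step only in the range of Theorem 2(2), where the separation shrinks.

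## Supplementary Material

### A.1 Preliminaries

Throughout, $n$ is large and $D=D_n$. The symbol $C_m$ denotes constants depending only on $m$. Each slice has order $n^{m-1}$ tuples, of which at most $n^{m-1}$ are full and $O(n^{m-2})$ are not.

Let $\ell(\theta;a)=a\log\{s_n\sigma(\theta)\}+(1-a)\log\{1-s_n\sigma(\theta)\}$. For $\mathcal J\subset\Omega$ define
$$\Lambda_{\mathcal J}(\Theta)=\sum_{\omega\in\mathcal J}\{\ell(\theta_\omega;a_\omega)-\ell(\theta^*_\omega;a_\omega)\},\qquad {\rm KL}_{\mathcal J}(\Theta)=-\mathbb E\Lambda_{\mathcal J}(\Theta),$$
where the expectation is taken with $\Theta$ fixed. Write $\Lambda=\Lambda_\Omega$ and $a(\mathcal J)=\sum_{\omega\in\mathcal J}a_\omega$. Differentiation gives
$$|\partial_\theta\ell(\theta;a)|\le a+s_n,\qquad\text{so}\qquad \sup_{\Theta\in\Omega_\Theta}|\Lambda_{\mathcal J}(\Theta)|\le2c_0^m\{a(\mathcal J)+s_n|\mathcal J|\}.\tag{A.1}$$
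Comparison with the Hellinger and chi-square divergences gives, for $\Theta\in\Omega_\Theta$,
$${\rm KL}_{\mathcal J}(\Theta)\asymp s_n\sum_{\omega\in\mathcal J}(\theta_\omega-\theta_\omega^*)^2,\tag{A.2}$$
with constants depending only on $(m,c_0)$. We use the Chernoff bounds $\Pr(X\ge2\mu)\le e^{-\mu/3}$ and $\Pr(X\ge t)\le(e\mu/t)^t$ for a sum $X$ of independent indicators with mean at most $\mu$.

**Lemma 1.** *Let $P:\mathbb R^v\to\mathbb R^N$ be a polynomial map of degree at most $m$. For $0<\epsilon\le2\rho$, every $\epsilon$-separated subset of $P(\mathbb R^v)\cap\{\|y\|_2\le\rho\}$ has at most $(C_m\rho/\epsilon)^{2v}$ points.*

*Proof.* Let the subset have $Q\ge2$ points. For two of them, the vectors $(y,\rho)$ and $(y',\rho)$ span a parallelogram of area at least $\rho\epsilon$ and have norms at most $\sqrt2\rho$. Their angle is therefore at least $\epsilon/(2\rho)$. A standard Gaussian linear form gives them opposite signs with probability at least $\epsilon/(2\pi\rho)$.

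Take $J=\max\{v,\lceil(4\pi\rho/\epsilon)\log Q\rceil\}$ independent forms. With positive probability the $Q$ points receive distinct sign vectors in $\{\pm1\}^J$. By Warren (1968), $J\ge v$ polynomials of degree at most $m$ in $v$ variables realize at most $(4emJ/v)^v$ such vectors. Thus $x=v^{-1}\log Q$ satisfies
$$e^x\le4em(1+4\pi\rho x/\epsilon)\le C_m(\rho/\epsilon)e^{x/2}.\qquad\square$$

It is essential that the constant in the next lemma does not depend on $c_0$ or $\Theta^*$.

**Lemma 2.** *Let $B\ge1$, and let $\mathcal J\subset\Omega$ be a nonrandom set involving at most $w\ge1$ roles. For $t\ge0$, with probability at least $1-5e^{-t}$, every $\Theta\in\Omega_\Theta$ with $\max_{\omega\in\mathcal J}|\theta_\omega-\theta^*_\omega|\le B$ satisfies*
$$\Lambda_{\mathcal J}(\Theta)+\tfrac12{\rm KL}_{\mathcal J}(\Theta)\le C_B(rw+t),$$
*where $C_B$ depends only on $(m,B)$.*

*Proof.* Constants in this proof depend only on $(m,B)$. Sums are over $\mathcal J$, and suprema are over the tensors in the statement. Put $v=rw$.

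The natural parameter $\xi(\theta)=\operatorname{logit}\{s_n\sigma(\theta)\}$ has derivative $\xi'(\theta)=\{1+(1-s_n)e^\theta\}^{-1}$. If $\varrho^*_\omega\le1/2$, set $X_\omega=a_\omega$ and $g_\omega=\xi(\theta_\omega)-\xi(\theta_\omega^*)$. Otherwise set $X_\omega=1-a_\omega$ and reverse the sign of $g_\omega$. Let
$$\pi_\omega=\mathbb EX_\omega\le1/2,\qquad y_\omega=\xi'(\theta^*_\omega)(\theta_\omega-\theta_\omega^*).$$
The formula for $\xi'$ shows that $e^{-B}|y_\omega|\le|g_\omega|\le B$ and that $g_\omega$ is an $e^B$-Lipschitz function of $y_\omega$.

The log-likelihood ratio at $\omega$ equals $(X_\omega-\pi_\omega)g_\omega-{\rm KL}_\omega$. Taylor's formula gives ${\rm KL}_\omega\ge4b\pi_\omega g_\omega^2$, where $b=e^{-B}/16$. With $f_\omega=g_\omega+bg_\omega^2$, the quantity to be bounded is therefore at most
$$Z=\sup\sum\{(X_\omega-\pi_\omega)f_\omega-b(X_\omega+\pi_\omega)g_\omega^2\}.$$
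In the moment generating function of $Z$, replace $\pi$ by an independent copy of $X$, using Jensen's inequality. Swap the two copies at random in each coordinate, and apply the Cauchy–Schwarz inequality. For $\lambda>0$ this gives
$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{2\lambda Y},\qquad Y=\sup\sum_{\omega:X_\omega=1}(\epsilon_\omega f_\omega-bg_\omega^2),$$
where the $\epsilon_\omega$ are independent random signs.

Condition on $X$, and restrict $y$ to the coordinates with $X_\omega=1$. This vector is a polynomial of degree at most $m$ in $v$ variables. The process $\sum\epsilon_\omega f_\omega$ vanishes at $y=0$ and has sub-Gaussian increments with respect to $C\|y-y'\|_2$. Apply Dudley's entropy integral in its tail form (Vershynin, 2018, Theorem 8.1.6) together with Lemma 1. With probability at least $1-2e^{-u^2}$, the supremum of the process over $\|y\|_2\le\rho$ is at most $C\rho(\sqrt v+u)$.

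Use this bound with $\rho_j=2^j\sqrt{v+t}$ and $u^2=t+j$, for $j\ge0$. On the shell $\rho_{j-1}<\|y\|_2\le\rho_j$, the expression defining $Y$ is at most
$$\{C2^j(2+\sqrt j)-c4^j\}(v+t)\le C'(v+t).$$
The last bound also holds on the innermost ball. Hence $\Pr\{Y>C'(v+t)\}\le4e^{-t}$ for all $t\ge0$. Integration gives $\mathbb Ee^{Y/(2C')}\le5e^{v/2}$. Markov's inequality with $\lambda=1/(4C')$ completes the proof. $\square$

### A.2 Proof of Theorem 1

Apply Lemma 2 with $\mathcal J=\Omega$, $B=2c_0^m$ and $t=nr$. Since $\Lambda(\widehat\Theta)\ge0$, (A.2) gives the first bound in (3.1). The second follows because a tuple belongs to at most $m$ slices.

Let $\Theta^\circ$ be generated by the community centers. Then $|\theta^*_\omega-\theta_\omega^\circ|\le mc_0^{m-1}\varsigma_n$. Replacing $i$ by $i'$ maps $\mathcal C_{zz'}$ bijectively to $\mathcal C_{z'z}$, and each of these sets fills at least half of its slice. Therefore
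$$|d_{\widehat\Theta}(z,z')-d_{\Theta^\circ}(z,z')|\le2(E_z+E_{z'})+2mc_0^{m-1}\varsigma_n.\tag{A.3}$$

Within a community, $d_{\Theta^\circ}=0$. Now take tail roles in different communities. For any prescribed communities of the other $m-1$ positions, the number of ordered choices of distinct nodes avoiding $i,i'$ is at least
$$(C_0n/K_{\rm ta}-m)^{p-1}(C_0n/K_{\rm he}-m)^q.$$
Each full tuple arises from $(p-1)!\,q!$ ordered choices, and $|\mathcal C_{zz'}|\le(1+o(1))n^{m-1}/\{(p-1)!\,q!\}$. When $(K_{\rm ta}\vee K_{\rm he})/n$ is small, it follows that
$$d_{\Theta^\circ}^2(z,z')\ge C_0^{m-1}\Delta_n^2/2\ge c_d^2\Delta_n^2.$$
The same holds for head roles.

Take $c_\varsigma$ so small that the last term of (A.3) is at most $c_d\Delta_n/10$. If
$$\max_zE_z\le c_d\Delta_n/40,\tag{A.4}$$
then fitted distances are at most $c_d\Delta_n/5$ within communities and at least $4c_d\Delta_n/5$ between them. Every admissible threshold then succeeds. Under the assumptions of the theorem, (3.1) implies (A.4). $\square$

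### A.3 A localized fit with high likelihood

The tensor $\Theta$ is a sum over the $r$ coordinates of the embeddings. Filling coordinates on which the true embeddings vanish therefore adds a tensor $\Phi$ to $\Theta^*$.

**Lemma 3.** *Let $p$ be odd, and suppose that the true embeddings vanish on six common coordinates (three if $p=1$). Fix $\Gamma\ge1$, an integer $k\ge2$, and $L\ge\log(16q^2k)$. Let $V_1,V_2$ be disjoint sets of at least $n/4$ nodes. Suppose that $-L-\Gamma\le\theta^*_\omega\le-L$ for every full tuple with one tail node in $V_2$ and all other nodes in $V_1$. Let $D\to\infty$ with $D\le n$.*

*There is a nonrandom set $H\subset V_2$, with $|H|\le C_me^Ln/D$, for which the following holds. Let $\mathcal R$ be the set of full tuples with one tail node in $H$ and all other nodes in $V_1$. The spare coordinates can be filled, depending on the data, so that:*

1. *They have squared norm at most $6$ in each embedding of a node of $V_1$, have norm at most $R_k=10k^2e^{2q}\log k$ in the tail embeddings of $H$, and vanish in all other node embeddings.*
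2. *$\Phi$ vanishes on every full tuple outside $\mathcal R$ whose tail contains at most one node of $H$.*
3. *With probability tending to one, $\Lambda_{\mathcal R}(\Theta^*+\Phi)\ge\alpha_1n\log(k/2)-n$, where $\alpha_1=e^{-\Gamma}/(128q^2)$.*

*Proof.* Put $\alpha=1/(16q^2)$ and $\varrho_0=s_ne^{-L}$. Let $N_0$ be the number of ways to choose disjoint sets of $p-1$ tail nodes and $q$ head nodes in $V_1$. Then $n^{m-1}/C_m\le N_0\le n^{m-1}$.

Let $H$ consist of $k$ groups, labeled $1,\dots,k$, of $\lfloor\alpha n/(k\varrho_0N_0)\rfloor$ nodes each. This number is at least one, because $D\le n$ and $e^L\ge k/\alpha$. Also $|H|\le C_me^Ln/D=o(n)$, so $H$ fits in $V_2$. We have
$$\alpha n/2\le\varrho_0|\mathcal R|\le\alpha n,\qquad e^{-\Gamma}\varrho_0/2\le\varrho^*_\omega\le\varrho_0\quad(\omega\in\mathcal R).$$

*Private edges.* Call an edge in $\mathcal R$ *private* if it shares no head node with another edge in $\mathcal R$. A node of $V_1$ is a head of a fraction $q/|V_1|\le4q/n$ of the tuples in $\mathcal R$. Given that a tuple is an edge, it is therefore private with probability at least $1-4q^2\alpha=3/4$. The expected number of private edges is at least $3e^{-\Gamma}\alpha n/16$.

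A node is a head of at most one private edge, so changing one indicator changes the number of private edges by at most $q+1$. By the Efron–Stein inequality, this number has variance $O(n)$. With probability tending to one, there are thus at least $\alpha_1n$ private edges. By Chernoff's bound we may also assume that each group of $H$ lies in at most $2\alpha n/k$ edges of $\mathcal R$.

Give each head node of a private edge the label of that edge's node in $H$. Each label is given to at most $2q\alpha n/k$ head nodes. All heads of nonprivate edges in $\mathcal R$ remain unlabeled.

*The spare coordinates.* For each label $g$, define $b_0(g),b_1(g),b_2(g)$ by
$$\sum_{l=0}^2b_l(g)x^l=(\log k)\{1-4k^2(e^{qg/k}x-1)^2\}.$$
Index the six coordinates by $(l,\pm)$ for $l=0,1,2$, and fill them as follows.

| Embedding | $(l,+)$ | $(l,-)$ |
|---|---|---|
| tail of a node in $V_1$ | $1$ | $-1$ |
| tail of a node in group $g$ of $H$ | $b_l(g)$ | $0$ |
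| head of a node in $V_1$ with label $g$ | $e^{-lg/k}$ | $e^{-lg/k}$ |
| all others | $0$ | $0$ |

If $p=1$, omit the coordinates $(l,-)$ and replace the first row by zeros.

Claim 1 is immediate. On a full tuple whose tail lies in $V_1$, the coordinates $(l,+)$ and $(l,-)$ cancel because $p$ is odd. Every other tuple in Claim 2 contains a role whose spare coordinates are zero. This proves Claim 2.

*The likelihood.* Let $\omega\in\mathcal R$ have its node of $H$ in group $g$. If some head is unlabeled, then $\Phi_\omega=0$. If the heads have labels $g_1,\dots,g_q$, then
$$\Phi_\omega=(\log k)\big[1-4k^2\{e^{(qg-g_1-\dots-g_q)/k}-1\}^2\big].$$
This equals $\log k$ when $g_1+\dots+g_q=qg$. Otherwise it is nonpositive, since $|e^{j/k}-1|\ge1/(2k)$ for every nonzero integer $j$.

A private edge has $\Phi_\omega=\log k$ and $\theta^*_\omega+\log k\le0$, so it contributes at least $\log(k/2)$ to $\Lambda_{\mathcal R}$. The other edges contribute zero. A nonedge contributes a negative amount only if $\Phi_\omega=\log k$, and then it contributes at least $\log(1-k\varrho_0)\ge-2k\varrho_0$.

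Once all other nodes of a tuple are specified, the equality $\Phi_\omega=\log k$ determines the label of the last head. The fraction of such tuples in $\mathcal R$ is therefore at most $(2q\alpha n/k)/(|V_1|-m)\le1/k$. The total loss from nonedges is at most $2\varrho_0|\mathcal R|\le n$, which proves Claim 3. $\square$

### A.4 Proofs of Theorem 2 and Corollary 1

A small slice error does not in general bound the individual entries of a tensor. In model (3.2) it does, with a bound that is independent of $L$ and $c_0$.

**Lemma 4.** *Let $m\ge3$ and $M\ge1$. There is a constant $B=B(m,M)\ge1$ such that the following holds in model (3.2) when $c_0$ is large in terms of $(m,M,L)$. If $\Theta\in\Omega_\Theta$ and $\|\Theta-\Theta^*\|_\Omega^2\le n^m$, then $|\theta_\omega-\theta^*_\omega|\le B$ for every full tuple $\omega$ all of whose roles satisfy $E_z(\Theta)\le M$.*

*Proof.* Constants in $O(\cdot)$ depend only on $(m,M)$. Let $w_1,\dots,w_m$ be the embeddings, in $\Theta$, of the roles of $\omega$.

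*Reference nodes.* For each position $u$, choose one node of $V_1$ and one node of $V_2$ at random, all distinct and outside $\omega$. Let $v_u$ and $v'_u$ be their embeddings in $\Theta$ on the side of position $u$. Consider the following tuples:

- the $2^m$ tuples with $v_u$ or $v'_u$ in each position;
- the $2m$ tuples with some $w_u$ in position $u$, and either only $v$'s or only $v'$'s elsewhere.

A tuple of the first kind takes any given value with probability $O(n^{-m})$. A tuple of the second kind takes any given value in the relevant slice with probability $O(n^{1-m})$. Each therefore has expected squared error $O(1)$. Fix a choice of reference nodes for which all these errors are $O(1)$.

*Dominant coordinates.* Suppose that vectors $x_1,\dots,x_m$ of norm at most $c_0$ satisfy $\langle x_1,\dots,x_m\rangle\ge\gamma^m-O(1)$. Since $m\ge3$, for each $u$ we have
$$c_0^m-O(c_0^{m-2})\le\langle x_1,\dots,x_m\rangle\le\|x_u\|_\infty c_0^{m-1}.$$
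Thus $x_u$ has one coordinate of absolute value $c_0-O(1/c_0)$, and its remaining coordinates have norm $O(1)$. This dominant coordinate is the same for all $u$, since otherwise $\langle x_1,\dots,x_m\rangle=O(c_0^{m-1})$.

By (3.3), all the $v_u$ therefore share a dominant coordinate, and so do all the $v'_u$. Each $w_u$ has one of these as its dominant coordinate. The two coordinates differ, because $\langle v'_1,v_2,\dots,v_m\rangle=-L+O(1)$ is much smaller than $c_0^m$ in absolute value.

Project all these vectors onto the two coordinates. The discarded parts have norm $O(1)$, so each multilinear value changes by $O(1)$. After projection, $v_u,v'_u$ form a basis of the plane, and
$$w_u=t_uv_u+t'_uv'_u,\qquad |t_u|,|t'_u|\le2.$$

*Interpolation.* The true embeddings satisfy the analogous relation with coefficients $(t_u^*,t_u'^*)$ equal to $(1,0)$, $(0,1)$ or $(-\delta\gamma^{-m},1)$. Expand the two tuples of the second kind that contain $w_u$, both in $\Theta$ and in $\Theta^*$, and subtract. By (3.3),
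$$\gamma^m(t_u-t_u^*)-L(t'_u-t_u'^*)=O(1),\qquad \gamma^m(t'_u-t_u'^*)=O(1).$$
Since $L\le\gamma^m$, both differences are $O(\gamma^{-m})$.

Finally, expand $\langle w_1,\dots,w_m\rangle$ and $\theta^*_\omega$ over the $2^m$ tuples of the first kind. The coefficients are $O(1)$ and agree to within $O(\gamma^{-m})$. The values are $O(\gamma^m)$ and agree to within $O(1)$. Hence $\theta_\omega-\theta^*_\omega=O(1)$. $\square$

**Proof of Theorem 2(1).** Reversing all hyperedges exchanges $p$ and $q$, so we may assume that $p$ is odd. We choose constants in the order $B,k,L,c_*,\kappa$. Here $B$ comes from Lemma 4, $k$ is specified in Step 3, and $L=\log(16q^2k)$. Call a role *bad* if $E_z>M$. The upper bound on the number of bad roles follows from (3.1).

*Step 1: a fit with few bad roles gains little.* For a set $F$ of roles, let $\mathcal G_F$ be the set of full tuples containing no role of $F$. Apply Lemma 2 with $t=2n$ to each of the $4^n$ sets $\mathcal G_F$. With probability tending to one, all these bounds hold together with (3.1).

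Since $D\to\infty$, (3.1) shows that Lemma 4 applies to every MLE. If $F$ is its set of bad roles, then
$$\Lambda_{\mathcal G_F}(\widehat\Theta)\le4C_Brn.$$

For $|F|\le\kappa n/D$ we have $s_n|\Omega\setminus\mathcal G_F|\le|F|D+C_mD\le C_m'\kappa n$. There are only $e^{o(n)}$ such sets $F$. By Chernoff's bound, with probability tending to one they all satisfy $a(\Omega\setminus\mathcal G_F)\le2C'_m\kappa n$. If $\kappa$ is small in terms of $c_0$, then (A.1) bounds the contribution of these tuples by $n$. Any MLE with fewer than $\kappa n/D$ bad roles therefore satisfies
$$\Lambda(\widehat\Theta)\le(4C_Br+1)n.\tag{A.5}$$

*Step 2: a feasible fit gains more.* Apply Lemma 3 with $\Gamma=1$. In addition, halve the second coordinate of the tail embedding of each node in $H$. Call the resulting tensor $\Theta^\sharp$. The tail embeddings of $H$ now have squared norm at most $1+\gamma^2/4+R_k^2$, and the embeddings of $V_1$ have squared norm at most $\gamma^2+6=c_0^2$. Thus $\Theta^\sharp\in\Omega_\Theta$ when $c_*$ is large.

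The halving affects no full tuple containing a node of $V_1$. In particular, Claim 3 of Lemma 3 applies to $\Theta^\sharp$. Outside $\mathcal R$, only two classes of tuples can change.

The first class consists of the full tuples with exactly one tail node in $H$ and no node in $V_1$. Their parameter decreases to a value of at least $\gamma^m/2-1\ge L$. A nonedge gains from this, and an edge loses at most $-\log\sigma(L)\le e^{-L}$. The expected number of edges in this class is at most $|H|D\le C_me^Ln$. With probability tending to one, the total loss is at most $2C_mn$.

The second class $\mathcal J$ consists of the tuples that are not full or have at least two tail nodes in $H$. It satisfies
$$s_n|\mathcal J|\le C_mD+|H|^2D/n\le C_m\kappa n+o(n).$$
By Chernoff's bound and (A.1), it loses at most $n$ when $\kappa$ is small. Altogether, with probability tending to one,
$$\Lambda(\Theta^\sharp)\ge\{\alpha_1\log(k/2)-2C_m-2\}n.\tag{A.6}$$

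*Step 3: comparison.* The constants $\alpha_1$, $C_m$ and $C_B$ do not depend on $k$, $L$ or $c_0$. Choose $k$ so that the right side of (A.6) exceeds that of (A.5). Then no MLE has fewer than $\kappa n/D$ bad roles. $\square$

A large slice error does not by itself defeat slice clustering, because a chain of short links could join a bad role to its community. The next lemma shows that (3.1) leaves too few inaccurate roles to form such a chain.

**Lemma 5.** *Fix $c_0$ and $\eta,C_2>0$. Suppose that $\varsigma_n=0$, that every community has at least $n/4$ nodes, and that each side has two communities at true slice distance at most $2\delta$. Let $D/n^{2/3}\to\infty$, $D\le n$ and $\delta\le\kappa D/n$, where $0<\kappa<\eta^3/(32C_2)$ is fixed. If $\sum_zE_z^2\le C_2n/D$ and $\max_zE_z>\eta$, then for large $n$ no threshold recovers both partitions.*

*Proof.* Put $\delta_0=\kappa D/n$. Suppose that a threshold $\tau$ gives the correct partition on a side containing a role with error above $\eta$.

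Every community contains a role with error at most $2(C_2/D)^{1/2}=o(\delta_0)$. Apply (A.3) to two such roles in the two close communities. They are not linked, so $\tau<3\delta_0$.

Let $z,z'$ be linked roles. They lie in the same community and have equal true embeddings. Exchanging their nodes maps $\mathcal S_z$ bijectively to $\mathcal S_{z'}$, and $\mathcal C_{zz'}$ omits a fraction $O(1/n)$ of $\mathcal S_z$. The triangle inequality gives
$$|E_z-E_{z'}|\le d_{\widehat\Theta}(z,z')+O(n^{-1/2})\le4\delta_0.$$

A simple path of links joins the role with error above $\eta$ to a role in its community with error below $\eta/2$. This path contains at least $\eta/(8\delta_0)$ roles with error above $\eta/2$. Hence $\sum_zE_z^2\ge\eta^3n/(32\kappa D)>C_2n/D$, a contradiction. $\square$

**Proof of Theorem 2(2).** Replacing a node of $V_2$ by a node of $V_3$ changes any true entry by at most $\delta$. After decreasing $\kappa$, apply Lemma 5 with $\eta=M$, using part 1 and (3.1). $\square$

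**Proof of Corollary 1.** For $\varepsilon\le\min(\kappa,1)$, take $D=\varepsilon n$ and $\delta=\min(\kappa\varepsilon,1)$ in Theorem 2. It remains to check the degrees.

Let $\pi_j=\Pr\{{\rm Bin}(m-1,2/3)=j\}$, and normalize the expected degree of a role by $s_n|\mathcal S_z|$. This quantity has a limit for each community. By (3.3), up to terms that vanish as $c_0\to\infty$, the limit is at most $1/2+\pi_0/2-\pi_1(1/2-e^{-L})<1/2$ on $V_1$. It is at least $1/2+(\pi_{m-1}-\pi_0)/2>1/2$ on $V_2$ and $V_3$.

The limit on $V_2$ exceeds that on $V_3$ by at least
$$\delta\{\pi_0e^{-L-1}/4-(L+1)\gamma^{-m}\}.$$
The first term comes from tuples whose other nodes all lie in $V_1$, and the second bounds the effect of the remaining tuples. For large $c_0$ the three limits are therefore distinct. Since $D/\log n\to\infty$, all $2n$ normalized degrees converge to their limits uniformly in probability. $\square$

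### A.5 Proof of Theorem 3

Here $D=ns_n\le n$ and every tuple is full. Call a role *bad* if $E_z>\eta$, and *good* otherwise. The upper bound on the number of bad roles follows from (3.1). Suppose that an MLE has fewer than $\kappa/s_n$ bad roles.

The $n\times n$ matrix $\Xi=\widehat\Theta-\Theta^*$, diagonal included, has rank at most $2r$. Write $\Xi_{ij}=u_i^\top v_j$, where $n^{-1}\sum_jv_jv_j^\top$ is an identity matrix of order at most $2r$. A good row has
$$\|u_i\|_2^2=n^{-1}\sum_j\Xi_{ij}^2\le2\eta^2.$$
In such a row, $|\Xi_{ij}|>1$ forces $\|v_j\|_2^2>1/(2\eta^2)$, and this holds for at most $4r\eta^2n$ columns. The same argument applies to the transpose. Among good rows and columns, the entries exceeding one in absolute value thus lie in a rectangle whose sides have size at most $4r\eta^2n$.

We bound three contributions to $\Lambda(\widehat\Theta)$. Each bound holds uniformly with probability tending to one.

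- *Good roles, outside the rectangle.* There are at most $16^n$ possible sets of tuples. Lemma 2 with $B=1$ and $t=3n$ gives at most $C_3rn$, with $C_3$ an absolute constant.
- *Good roles, inside the rectangle.* There are at most $e^{h(\eta)n}$ possible rectangles, where $h(\eta)\to0$ as $\eta\to0$. Lemma 2 with $B=2c_0^2$ and $t=\{h(\eta)+\eta\}n$ gives at most $C_B\{8r^2\eta^2+h(\eta)+\eta\}n$. This is at most $n$ for small $\eta$.
- *Tuples with a bad role.* As in Step 1 above, these contribute at most $n$ for small $\kappa$.

Hence $\Lambda(\widehat\Theta)\le(C_3r+2)n$.

Choose $k$ with $\alpha_1\log(k/2)-1>C_3r+2$, and put $L_0=\log(16k)$ and $R=R_k$. Apply Lemma 3 to two halves of the node set. The tensor $\Theta^*+\Phi$ lies in $\Omega_\Theta$ and equals $\Theta^*$ outside $\mathcal R$. Its likelihood exceeds that of $\widehat\Theta$, a contradiction. $\square$

For the two-community example, let $x_i=0$ on half of the nodes and $x_i=1$ on the rest. Take
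$$-\beta_i^*=\zeta_i^*=(\sqrt L+\delta x_i/\sqrt L,\,0,\dots,0).$$
Theorem 3 applies with $\Gamma=3$ when $L$ and $c_0$ are large. The true slice distance between the two communities is at most $2\delta$. At $s_n=1$, Lemma 5 shows that slice clustering fails for a sufficiently small constant $\delta>0$.

### A.6 Proof of Theorem 4

It suffices to prove (A.4). By (3.1), it holds when $D\ge C'n$ for a suitable constant $C'$, so assume $D\le C'n$. Fix a small $\varepsilon>0$ and put $\nu^2=\varepsilon^3D/n$. Constants $C$ below may depend on all fixed parameters except $\varepsilon$. The norm $\|\cdot\|$ is the root mean square norm on $[n]$ or on a power of $[n]$.

*Step 1: positivity controls each component.* Let $x_k,y_k\in\mathbb R^n$ be the $k$th columns of the fitted tail and head embeddings. On $[n]^m$,
$$\widehat\Theta=\sum_kx_k^{\otimes p}\otimes y_k^{\otimes q},\qquad\|\widehat\Theta-\Theta^*\|^2\le C/D.$$
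The bound follows from (3.1), since index tuples with a repeated node form a fraction $O(1/n)$ of $[n]^m$.

Let $U$ and $U'$ be the column spaces of the true tail and head embeddings. Let $x_k^\perp$ and $y_k^\perp$ be the residuals of $x_k$ and $y_k$ after orthogonal projection onto these spaces. Project two tail modes of $\widehat\Theta-\Theta^*$ onto $U^\perp$. This annihilates $\Theta^*$. After a permutation of modes, what remains is $\sum_kw_k\otimes w_k$, where
$$w_k=x_k^\perp\otimes x_k^{\otimes(p/2-1)}\otimes y_k^{\otimes q/2}.$$
Its squared norm is the sum of the squared inner products of all pairs $w_k,w_l$, and so it is at least $\|w_k\|^4$ for each $k$. Consequently
$$\|x_k^\perp\|^2\|x_k\|^{p-2}\|y_k\|^q\le CD^{-1/2},$$
and the same holds with the sides exchanged.

If $D\ge C_\varepsilon n^{m/(m+1)}$ with $C_\varepsilon$ large, the right side is at most $\nu^m$. Each component then satisfies
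$$\min(\|x_k\|,\|y_k\|)\le\nu\qquad\text{or}\qquad\max(\|x_k^\perp\|,\|y_k^\perp\|)\le\nu.\tag{A.7}$$

*Step 2: approximation by a nonrandom family.* Among the $4r$ vectors $x_k,y_k,x_k^\perp,y_k^\perp$, consider those of norm at most $\nu$. Let $S$ be the set of nodes at which one of them exceeds $\varepsilon$ in absolute value. Then $|S|\le4r\varepsilon D$.

We treat tail roles, as head roles are symmetric. A *context* $\chi$ consists of $p-1$ tail nodes and $q$ head nodes, all distinct. For $\|b\|_2\le c_0$, let $f_b(\chi)$ be the value $\langle\cdot\rangle$ formed from $b$ and the fitted embeddings of $\chi$.

Take supremum-norm $\varepsilon$-nets of the balls of radius $c_0$ in $U$ and $U'$. Each has at most $(C\sqrt n/\varepsilon)^r$ elements. Truncate the entries of these vectors to $[-c_0,c_0]$, and adjoin the zero vector. Let $\mathcal F$ consist of the functions formed as $f_b$ is, but with columns from these sets and with $b$ in an $\varepsilon$-net of its ball. This family is nonrandom, is bounded by $C$, and has at most $n^C$ members.

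On contexts avoiding $S$, every $f_b$ is within $C\varepsilon$ of some member of $\mathcal F$. To see this, note that a context contains both a tail node and a head node, since $p,q\ge2$. A component satisfying the first alternative of (A.7) is therefore at most $C\varepsilon$ in absolute value and can be replaced by zero. Under the second alternative, both columns are within $2\varepsilon$ of truncated net elements outside $S$.

*Step 3: concentration within each slice.* Identify the full tuples of $\mathcal S_z$ with their contexts. Write $\Lambda_z(f)$ and ${\rm KL}_z(f)$ for the corresponding sums when their parameters are given by $f$. With probability tending to one, the following hold for every $z$.

(a) $|\Lambda_z(f)+{\rm KL}_z(f)|\le\varepsilon D$ for all $f\in\mathcal F$.

(b) The slice $\mathcal S_z$ contains at most $CD$ edges, of which at most $\varepsilon D$ are not full.

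(c) For every set of at most $4r\varepsilon D$ nodes, at most $\varepsilon^{1/3}D$ full edges of $\mathcal S_z$ have a context meeting that set.

For (a), the summands are bounded by $C$ and have total variance at most $CD$, by (A.1). Bernstein's inequality and a union bound apply, since $D/\log n\to\infty$. Statement (b) follows from Chernoff's bound.

For (c), put $x=\varepsilon D/n\le C'\varepsilon$. For a given set, the expected number of such edges is at most $CxD$. When $\varepsilon$ is small, the probability of exceeding $\varepsilon^{1/3}D$ is at most
$$(Cx\varepsilon^{-1/3})^{\varepsilon^{1/3}D}\le x^{\varepsilon^{1/3}D/2}.$$
There are at most $x^{-4r\varepsilon D}$ sets, so a union bound over sets and roles proves (c).

Now compare $f_b$ with its approximation in $\mathcal F$, using the derivative bound in (A.1). By (b), contexts avoiding $S$ change $\Lambda_z$ and ${\rm KL}_z$ by at most $C\varepsilon D$. Contexts meeting $S$ form a fraction at most $C\varepsilon$ of all contexts, and by (c) they change these sums by at most $C\varepsilon^{1/3}D$. With (a), this gives
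$$\sup_{\|b\|_2\le c_0}|\Lambda_z(f_b)+{\rm KL}_z(f_b)|\le C\varepsilon^{1/3}D.\tag{A.8}$$

*Step 4: optimality at one node.* Let $z$ be the tail role of node $i$. By (3.1) and Condition 1, its community contains a node $i'$ whose tail role $z'$ satisfies $E_{z'}^2\le C/D$. Replacing $\widehat\beta_i$ by $\widehat\beta_{i'}$ is feasible and changes only the slice $\mathcal S_z$. It cannot increase the likelihood. By (A.8), (b) and (A.1),
$${\rm KL}_z(f_{\widehat\beta_i})\le{\rm KL}_z(f_{\widehat\beta_{i'}})+C\varepsilon^{1/3}D.$$
On contexts avoiding both $i$ and $i'$, the true entries of the two roles differ by at most $2c_0^{m-1}\varsigma_n$. The other contexts form a fraction $O(1/n)$. Hence (A.2) yields
$$E_z^2\le C_4\varsigma_n^2+C\varepsilon^{1/3}+C/D,$$
where $C_4$ depends only on $(m,c_0)$. Since $\varsigma_n\le c_\varsigma\Delta_n$ and $\Delta_n$ is bounded away from zero, small choices of $c_\varsigma$ and $\varepsilon$ give (A.4). $\square$
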